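# The Cost in Examples of Derandomizing Inductive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt proved that an inductive inference machine which identifies a class of recursive functions with probability $p$ can be replaced by a team of $\lfloor 1/p\rfloor$ deterministic machines, under both the EX and BC criteria. We study this replacement when it must also preserve the number of examples needed for convergence, up to an arbitrary recursive overhead. Machines are total and toss finitely many coins per example.

For EX, the least team size that always suffices is $\Theta(1/p^2)$, and it exceeds one for every $p<1$. For BC it is one if $p>1/2$ and two if $p=1/2$, while no finite team suffices if $p<1/2$. Simulations between BC teams correspond exactly to homomorphisms between Kneser graphs. In general the success probability cannot be raised at all, except for BC above $1/2$. Finally, for nondecreasing recursive $h$, EX-identification from $E$ examples in expectation can always be made deterministic with $O(h(\lceil E\rceil))$ examples if and only if $\sum 1/h(n)$ converges.

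## 1. Introduction

### 1.1. Overview

An *inductive inference machine* (IIM) reads the values $f(0),f(1),\ldots$ of a recursive function and conjectures a program after each one. It EX-identifies $f$ if its conjectures settle on one correct program. It BC-identifies $f$ if they are eventually all correct.

Pitt [14] determined what a coin adds to such a machine. Under either criterion, success with probability $p$ is equivalent to success by at least one member of a team of $\lfloor 1/p\rfloor$ deterministic machines. In particular the probabilistic hierarchy is discrete, and above $1/2$ the coin can be discarded.

He presented this theorem as groundwork for a larger aim: understanding how randomization interacts with resources, among them the number of examples. His simulations do not control that resource. They wait for a wrong program to halt, or for an unsuccessful run to change its mind, and either may happen long after the successful runs have converged. This paper asks whether the delay can be avoided.

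We give each function $f$ in a class a *deadline* $t(f)$, which the machine is not told. A run counts as successful only if it has converged after $t(f)$ examples. A simulator may be granted a later deadline, computed by any recursive function from those examples. Our results, for $0<p<1$, are as follows.

| | No deadlines [14] | EX with deadlines | BC with deadlines |
|---|---|---|---|
| Team size needed to replace probability $p$ | $\lfloor 1/p\rfloor$ | at least $\max\{2,\frac{1-p}{2p^2}\}$, at most $\frac{8}{p^2}$ | 1 if $p>\frac12$; 2 if $p=\frac12$; no finite size if $p<\frac12$ |
| Can $p$ always be raised to a given $q>p$? | iff $\lfloor 1/p\rfloor=\lfloor 1/q\rfloor$ | no | iff $p>\frac12$ |

Each simulation in the last two columns meets the original deadlines. Each lower bound holds against every recursive overhead, even for 0-1 valued functions. Thus a machine that fails once in a million runs can have an advantage over all deterministic machines which no recursive function bounds. For BC, a coin can have such an advantage over all finite teams.

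The cost is much smaller for machines that succeed with probability one and are charged for their *expected* number $E$ of examples. For EX, a deterministic machine can then always manage with $O(E\log^2(E+1))$ examples, but not always with $O(E\log(E+1))$. Section 5 gives the exact criterion.

Learners were already compared by their time of convergence by Gold [11], and Daley and Smith [8] developed a general theory of the complexity of inference. Teams are due to Smith [17], and Pitt and Smith [15] extended Pitt's theorem to teams in which several members must succeed. Wiehagen, Freivalds and Kinber [18] showed that randomization saves mind changes. Charikar, Pabbaraju and Tewari [6] relate probabilistic identification to identification by lists.

The closest earlier work concerns *finite* identification, where a machine makes only one conjecture [10, 7]; see the survey [2]. There the machine announces when it has finished. Here it may change its mind freely, and only the time of its last change or error counts. Departures from Pitt's equivalence are also known for languages presented by positive data [12].

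Our counterexamples are diagonal classes. The lower bounds on team size rest on the theorems of Lovász [13] and of Alon, Frankl and Lovász [1] on coloring sets. Other borrowed ideas are credited where they are used.

### 1.2. Notation

The letter $f$ ranges over total recursive functions, and $f[n]$ is the sequence $(f(0),\ldots,f(n-1))$. The length of a finite sequence $\sigma$ is $|\sigma|$. Concatenation is written by juxtaposition, and $a^\infty$ is the constant infinite sequence. We put $[m]=\{0,\ldots,m-1\}$. An *$r$-set* is a set with $r$ elements.

### 1.3. Preliminary Definitions

**Definition 1:** A *deterministic IIM* is a total recursive map from nonempty finite sequences to programs. A *probabilistic IIM* also has access to one infinite sequence of fair coin tosses, and halts on every input for every such sequence. The conjecture on $f[n]$ is denoted by $g_n$.

Running time is unrestricted, and conjectures need not compute total functions. Any finite number of coins may be tossed between two examples.

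Call an event *finite* if it depends on finitely many tosses. By König's lemma, $(g_1,\ldots,g_n)$ has finitely many possible values. Each is taken on a finite event that can be computed from $f[n]$.

**Definition 2:** A run *EX-succeeds on $f$ by time $n$* if $g_n$ computes $f$ and $g_k=g_n$ for all $k\ge n$. It *BC-succeeds on $f$ by time $n$* if $g_k$ computes $f$ for all $k\ge n$.

We use two combinatorial results.

**Theorem 3:**

1. (Alon, Frankl and Lovász [1]; Lovász [13] for $k=2$.) Suppose the $r$-subsets of an $m$-set are colored with $c$ colors, where $m\ge kr+(c-1)(k-1)$. Then some $k$ pairwise disjoint $r$-sets have the same color.
2. (Erdős, Ko and Rado [9].) If $m\ge2r$, a family of pairwise intersecting $r$-subsets of $[m]$ contains at most the fraction $r/m$ of all $r$-subsets.

## 2. Inference with Deadlines

### 2.1. Timed Classes

Let ID stand for EX or BC.

**Definition 4:** A *timed class* is a pair $(U,t)$, where $U$ is a set of total recursive functions and $t$ is an arbitrary map from $U$ to the positive integers. A run on $f\in U$ is *on time* if it ID-succeeds by time $t(f)$. The timed class belongs to

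- $\mathrm{ID}_{\rm prob}(p)$ if some probabilistic IIM is on time with probability at least $p$ on every $f\in U$;
- $\mathrm{ID}_{\rm team}(r,m)$ if there are $m$ deterministic IIMs such that, on every $f\in U$, at least $r$ of them are on time.

We abbreviate $\mathrm{ID}_{\rm team}(1,n)$ to $\mathrm{ID}_{\rm team}(n)$.

**Definition 5:** If $h$ is a total recursive function on finite sequences, the *relaxation* of $(U,t)$ by $h$ gives $f$ the deadline $h(f[t(f)])$. For families of timed classes, $\mathcal A\preceq\mathcal B$ means that every member of $\mathcal A$ has a relaxation in $\mathcal B$.

So $\subseteq$ is simulation with no extra examples, and $\preceq$ is simulation with recursive overhead. We may assume $h(\sigma)\ge|\sigma|$. Given $h$, we write $\sigma^+$ for $\sigma$ padded with zeros to length $h(\sigma)$.

### 2.2. The Form of the Counterexamples

All our separations follow one plan. A number $e$ codes indices for an *opponent* (the would-be simulator) and for a bound $h$, together with finitely many rational parameters. An effective procedure, *construction $e$*, produces *targets*. These are eventually constant functions with $f(0)=e$, each with a deadline.

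A code is *valid* if its machines and bound are total and its parameters satisfy the conditions stated in the proof. The timed class consists of the targets of all valid codes.

We must supply one learner that meets every deadline, and show that each valid code defeats its own opponent. Validity need not be decidable. The learner writes programs that run construction $e$, but it never runs the construction itself. It is therefore total.

## 3. Probabilistic and Team Strategies with Deadlines

We begin with BC, where the answer is exact.

### 3.1. BC Probability and Teams

#### 3.1.1. Simulations

A *Kneser map* from $(r,m)$ to $(s,n)$ assigns an $s$-subset of $[n]$ to each $r$-subset of $[m]$, so that disjoint sets have disjoint images. This is a homomorphism between the corresponding Kneser graphs.

**Theorem 6:**

1. If $p>1/2$, then $\mathrm{BC}_{\rm prob}(p)\subseteq\mathrm{BC}_{\rm team}(1)$.
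2. $\mathrm{BC}_{\rm prob}(1/2)\subseteq\mathrm{BC}_{\rm team}(2)$.
3. If there is a Kneser map from $(r,m)$ to $(s,n)$, then $\mathrm{BC}_{\rm team}(r,m)\subseteq\mathrm{BC}_{\rm team}(s,n)$.

**Proof:** For parts 1 and 2, the simulators' $k$th conjectures act as follows. On input $x$ they dovetail all possible values of $g_k$. Let $A_v$ be the finite event that $g_k$ is a program so far seen to return $v$.

The *majority program* returns $v$ as soon as $\Pr[A_v]>1/2$. It computes $f$ whenever $g_k$ does so with probability greater than $1/2$. This proves part 1.

For part 2, both programs return $v$ when $\Pr[A_v]>1/2$. When $\Pr[A_v]=1/2$, the first returns $v$ if $A_v$ contains the coin sequence $0^\infty$, and the second does so if it does not.

Let $Y$ be the event that the given machine is on time, and let $k\ge t(f)$. For a wrong value $v$, the event $A_v$ is disjoint from $Y$. For the right value it eventually contains $Y$. Hence both programs are correct, unless $Y$ agrees almost everywhere with a finite event $B$ of probability $1/2$.

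Such a $B$ is unique, and does not depend on $k$ or $x$. A wrong value can reach probability $1/2$ only with the complement of $B$. The right value either exceeds $1/2$ or ends with $A_v=B$. So the machine whose tie rule accepts $B$ is on time.

For part 3, let $c$ be the map. On input $x$, the conjecture of new member $j$ searches for an $r$-set $X$ with $j\in c(X)$ whose members' current conjectures all return the same value. It returns that value. Suppose the old members in the $r$-set $Y$ are on time, and $j\in c(Y)$. From the deadline on, the search ends, because $Y$ qualifies. Any $X$ found meets $Y$, so the value is correct. □

#### 3.1.2. Separations

To prove the converses, we keep one prospective target for each possible set of successful members. We also record which runs of the opponent could still succeed on it. We then commit to one target, wait for the opponent to follow it, and thereby eliminate some runs on another. This use of a supply of separate pieces recalls Bean's argument against recursive colorings of forests [3].

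As in Podnieks [16], we build BC learners from partial predictors. The constructions enumerate the graph of a partial recursive function $\psi_\omega(\sigma)$. On input $\sigma$, machine $L_\omega$ conjectures a program that copies $\sigma$ and then extends it one value at a time using $\psi_\omega$.

To *issue* a target $f$ with deadline $t$ to a set $Y$ is to define
$$\psi_\omega(f[x])=f(x)\qquad(\omega\in Y,\ x\ge t).$$
This is legal if it contradicts no earlier definition. Each $L_\omega$ with $\omega\in Y$ is then on time for $f$.

In the next lemma the opponent is a probabilistic IIM or a team. A team is regarded as a uniformly random choice of one member, and every set of members counts as a finite event.

**Lemma 7:** Let $1\le r\le m$, and let $q,\eta>0$ be rational. Suppose the opponent's probability space has the following property.

> $(*)$ If finite events $C_Y$ are assigned to the $r$-sets $Y\subseteq[m]$, with disjoint sets receiving disjoint events, then some $C_Y$ has probability at most $q-\eta$.

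There is a construction, uniform in $e$, that legally issues targets to $r$-subsets of $[m]$. On one of these targets, the opponent meets the relaxed deadline with probability less than $q$.

**Proof:** Put $R=\binom mr$ and $\delta=\eta/(2R)$. A *fan at $\sigma$* gives each $r$-set $Y$ an eventually constant function $f_Y$ extending $\sigma$ and a finite event $S_Y$. The functions must be distinct, and the following must hold.

(a) So far it is legal to issue $f_Y$ to $Y$ with deadline $|\sigma|$.

(b) Every run of the opponent that succeeds on $f_Y$ by time $|\sigma|$ lies in $S_Y$.

The *weight* of the fan is $\sum_Y\Pr[S_Y]$.

We define a procedure $\mathrm{FAN}(d,\sigma)$. It is called when no predictor has yet been defined on $\sigma$ or its extensions, and it makes definitions only there. If it returns, its result is a fan of weight at most $R-d\delta$. For $d=0$ it chooses any distinct functions and takes each $S_Y$ to be the whole space.

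**Procedure $\mathrm{FAN}(d+1,\sigma)$**

1. For $a=1,2,\ldots$, call $\mathrm{FAN}(d,(\sigma a)^+)$, obtaining $(f^a_Y,S^a_Y)_Y$. Stop when two calls $a\ne b$ satisfy $|\Pr[S^a_Y]-\Pr[S^b_Y]|\le\delta$ for all $Y$.
2. Put $C_Y=S^a_Y\setminus\bigcup_{X\cap Y=\emptyset}S^a_X$. Choose $Z$ with $\Pr[C_Z]\le q-\eta$.
3. Issue $f^a_Z$ to $Z$ with deadline $|\sigma a|$.
4. Choose $x$ so that the sequences $f^a_Y[x]$ are distinct. Let $C$ consist of the runs in $S^a_Z$ whose conjecture on $(\sigma a)^+$ has been seen to produce $f^a_Z[x]$. Dovetail these conjectures until $\Pr[C]\ge q$.
5. Choose $Y$ disjoint from $Z$ with $\Pr[C\cap S^a_Y]\ge2\delta$.
6. Return $(f^a_Y,S^a_Y\setminus C)$ for this $Y$, and $(f^b_X,S^b_X)$ for every $X\ne Y$.

If its recursive calls return, step 1 ends by the pigeonhole principle. Step 2 is possible by $(*)$. Step 3 is legal by (a), since nothing has been defined on the padding. Step 5 is possible because $\Pr[C\setminus C_Z]\ge\eta$, and $C\setminus C_Z$ is covered by the events $S^a_Y$ with $Y$ disjoint from $Z$.

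The result satisfies (a), since step 3 affects only members of $Z$ and sequences beginning with $\sigma a$. It satisfies (b), since on every run in $C$ the conjecture on $(\sigma a)^+$ is wrong for $f^a_Y$. Its weight is at least $\delta$ below that of fan $b$.

Construction $e$ calls $\mathrm{FAN}(d,(e))$ with $d>R/\delta$. Weights are nonnegative, so this call never returns. Some execution of step 4 therefore lasts forever.

The target issued just before it has relaxed deadline $|(\sigma a)^+|$. Every run meeting that deadline eventually enters $C$, by (b). Only finitely many conjectures are being dovetailed, so these runs have probability less than $q$. □

**Theorem 8:** For $1\le r\le m$ and $1\le s\le n$, the following are equivalent.

1. $\mathrm{BC}_{\rm team}(r,m)\subseteq\mathrm{BC}_{\rm team}(s,n)$.
2. $\mathrm{BC}_{\rm team}(r,m)\preceq\mathrm{BC}_{\rm team}(s,n)$.
3. There is a Kneser map from $(r,m)$ to $(s,n)$.

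**Proof:** By Theorem 6 it remains to show that 2 implies 3. If there is no Kneser map, then $(*)$ holds for teams of $n$ with $q=s/n$ and $\eta=1/n$. The targets of Lemma 7, taken over all such teams and all bounds, form a timed class. The team $L_0,\ldots,L_{m-1}$ puts it in $\mathrm{BC}_{\rm team}(r,m)$. None of its relaxations is in $\mathrm{BC}_{\rm team}(s,n)$. □

**Corollary:** If $m\ge2r$, the least $n$ with $\mathrm{BC}_{\rm team}(r,m)\preceq\mathrm{BC}_{\rm team}(n)$ is $m-2r+2$.

Indeed, Theorem 3(1) excludes smaller $n$, and coloring $Y$ by $\min\{\min Y,\ m-2r+1\}$ gives the required map. Without deadlines, $\lfloor m/r\rfloor$ machines suffice [15].

**Theorem 9:** If $0<p<1/2$, there is a timed class in $\mathrm{BC}_{\rm prob}(p)$ with no relaxation in $\mathrm{BC}_{\rm team}(n)$ for any $n$.

**Proof:** For an opposing team of size $n$, use codes in which $m$ is a power of two, $r/m\ge p$, and $m-2r+1\ge n$. Such parameters exist because $p<1/2$. By Theorem 3(1), Lemma 7 applies with $q=\eta=1/n$.

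The learner reads $m$ from $f(0)$, chooses $\omega\in[m]$ uniformly, and follows $L_\omega$. It is on time with probability at least $p$ for every target. □

### 3.2. EX Probability and Teams

An EX simulator cannot take a fresh vote after each example. It must select a moment, no later than the unknown deadline, and keep the program it formed then.

#### 3.2.1. Team Simulation of Probabilistic IIMs

**Theorem 10:** For $0<p\le1$,
$$\mathrm{EX}_{\rm prob}(p)\subseteq\mathrm{EX}_{\rm team}\big(\lfloor4/p\rfloor\lfloor2/p\rfloor\big).$$

We need a form of the familiar argument about enumerable trees of bounded width (compare [5]).

**Lemma 11:** From a rational $\theta>0$ and a finite rational distribution on programs, one can compute a list of $\lfloor1/\theta\rfloor$ programs. It contains a program for every total function computed with probability at least $\theta$.

**Proof:** Call $\sigma$ *heavy* if the programs whose first $|\sigma|$ values form $\sigma$ have probability at least $\theta$. Enumerate the heavy sequences without repetition, each after its prefixes.

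Keep a row of registers. When $\sigma$ appears, write it over a prefix of $\sigma$ if some register holds one. Otherwise write it in an unused register. The contents remain pairwise incomparable, so at most $\lfloor1/\theta\rfloor$ registers are used.

Program $j$ computes the union of the successive contents of register $j$. If every prefix of $f$ is heavy, some register receives infinitely many of them, and its program computes $f$. □

**Proof of Theorem 10:** We may assume $p$ rational, since an irrational $p$ can be lowered slightly without changing the two floors. Let $\ell_n$ be the least $s$ with $g_s=\cdots=g_n$.

Call $S\subseteq\{1,\ldots,n\}$ *adequate at $n$* if $\Pr[\ell_n\in I]\le p/2$ for every interval $I\subseteq\{1,\ldots,n\}$ disjoint from $S$. If $S$ is adequate at $n-1$, then $S\cup\{n\}$ is adequate at $n$, because $\ell_n<n$ implies $\ell_n=\ell_{n-1}$.

Divide the team into $\lfloor4/p\rfloor$ squads of $\lfloor2/p\rfloor$ machines. Every member carries out the following computation, starting with $S_0=\emptyset$. The pruning resembles that used for smooth histograms [4].

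**The team on input $f[n]$**

1. Choose, by a fixed rule, a minimal adequate subset $S_n$ of $S_{n-1}\cup\{n\}$.
2. Free the squads attached to deleted times.
3. If $n\in S_n$, attach a free squad to $n$. Its members output the list of Lemma 11 for the distribution of $g_n$, with $\theta=p/2$.
4. All other members repeat their previous conjectures, initially 0.

By minimality, deleting an element of $S_n$ creates a gap of probability greater than $p/2$. Each integer lies in at most two of these gaps. Thus $|S_n|<4/p$, and a squad is available in step 3.

Suppose the given machine succeeds on $f$ by time $t$ with probability at least $p$. The set $S_n\cap\{1,\ldots,t\}$ is eventually constant. Let $s$ be its final largest element, or 0 if it is finally empty.

Adequacy for large $n$ shows that the runs converging at a time in $(s,t]$ have probability at most $p/2$. Hence $s\ge1$, and $g_s$ computes $f$ with probability at least $p/2$. The squad attached to $s$ is never freed, so one of its members succeeds by time $s\le t$. □

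#### 3.2.2. A Quadratic Lower Bound

Our EX counterexamples use *restarting learners*. Such a learner reads a power of two $m$ from $e=f(0)$ and chooses $\omega\in[m]$ uniformly. A recursive rule, depending on $\omega$ and the data, tells it when to *restart*. It always restarts on the first example.

When it restarts on $\sigma$, it conjectures a program $P(\sigma,\omega)$ and keeps it until the next restart. This program runs construction $e$ until a target is *assigned* to the pair $(\sigma,\omega)$, and then computes that target. Each pair will be assigned at most one target.

We prove the bound for Pitt's *restricted choice* machines [14, Section 8.2 of the report]. Such a machine follows one of finitely many deterministic IIMs, chosen according to a fixed distribution. A team of $N$ gives one with success probability $1/N$.

**Theorem 12:** Let $p>0$, and let $n\ge1$ be an integer with $np<1$. There is a timed class in $\mathrm{EX}_{\rm prob}(p)$ with the following property. If a restricted choice machine is on time with probability at least $q$ throughout some relaxation of the class, then
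$$q\le\frac{2}{n(n+1)}.$$
In particular, any team for a relaxation has at least $n(n+1)/2$ members.

The idea is this. The data name a set of about a fraction $p$ of our runs, which keep their conjectures while the others restart. The opponent must decide which of its own conjectures to keep. It makes the same decision for $n$ disjoint choices of the set, and we make all $n$ choices correct, on different functions. This ties up $n$ machines. The runs that restarted then tie up $n-1$ more, and so on.

**Proof:** Let the opponent have $N$ component machines. Choose a power of two $m$ and an integer $r$ with
$$r/m\ge p,\qquad m-nr\ge n\cdot n^N.$$
The learner reads the nonzero values after $f(0)$ as names of subsets of $[m]$. On each of the first $n-1$ names, it restarts unless $\omega$ belongs to a set named so far.

*The tree.* A node of depth $i\le n$ is a sequence $(Y_1,\ldots,Y_i)$ of pairwise disjoint $r$-subsets of $[m]$. Associate data with the nodes by
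$$\sigma_{\rm root}=(e),\qquad \sigma_{\nu Y}=\sigma_\nu^+\,\langle Y\rangle,$$
where $\langle Y\rangle$ is the name of $Y$.

Consider a leaf, with ancestors $\mu_0,\ldots,\mu_{n-1}$ listed by depth. The *level* of a component machine at this leaf is the least $j\in\{1,\ldots,n\}$ such that it makes the same conjecture on
$$\sigma^+_{\mu_{j-1}},\ldots,\sigma^+_{\mu_{n-1}}.$$
Color the leaf by the vector of the $N$ levels. There are at most $n^N$ colors, and they are computable because the machines are total.

Put $k_i=n-i+1$. The children of a node of depth $i-1$ correspond to the $r$-subsets of a set of size
$$m-(i-1)r\ge k_ir+n\cdot n^N.$$
Work upward from the leaves. At each node of depth $i-1$, use Theorem 3(1) to select $k_i$ children of one color whose last sets are pairwise disjoint. Give the node that color.

The selected descendants of the root form a subtree whose leaves all have one color. It has $Q_i=k_1\cdots k_i$ nodes at depth $i$, with $Q_0=1$. Each component machine has a single level throughout it.

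*The targets.* For each node $\nu=(Y_1,\ldots,Y_i)$ of the subtree with $i\ge1$, choose a leaf $\lambda$ of the subtree extending $\nu$. Let $\mu$ be the parent of $\nu$. Make
$$f_\nu=\sigma_\lambda\,i^\infty$$
a target with deadline $|\sigma_\mu|$, and assign it to $(\sigma_\mu,\omega)$ for all $\omega\in Y_i$.

The targets are distinct. Selected siblings have disjoint last sets, so no pair is assigned twice. On $f_\nu$, each $\omega\in Y_i$ restarts for the last time on $\sigma_\mu$. Our learner is therefore on time with probability at least $r/m$.

*The count.* Let $c_j$ be the total probability of the component machines of level $j$.

Suppose a component meets the relaxed deadline for a target of depth $i$. Its level is then some $j\le i$. Its conjecture on $\sigma_\mu^+$ computes the target, where $\mu$ is now the ancestor of depth $j-1$. A given component at a given node can serve only one target. Counting the targets of depths $1,\ldots,i$ gives
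$$q\sum_{j\le i}Q_j\le\sum_{j\le i}c_jQ_{j-1}.$$
Thus the partial sums $\Delta_i=\sum_{j\le i}(c_j-qk_j)Q_{j-1}$ are nonnegative. Since $Q_j$ is nondecreasing, summation by parts yields
$$1-q\,\frac{n(n+1)}2=\sum_{j=1}^n(c_j-qk_j)
=\frac{\Delta_n}{Q_{n-1}}+\sum_{j=1}^{n-1}\Delta_j\Big(\frac1{Q_{j-1}}-\frac1{Q_j}\Big)\ge0.\qquad\square$$

## 4. The Probabilistic Hierarchies

We now allow the simulator to be an arbitrary probabilistic IIM, and ask it for a higher success probability.

**Theorem 13:** Let $0<p<q\le1$.

1. $\mathrm{BC}_{\rm prob}(p)\preceq\mathrm{BC}_{\rm prob}(q)$ if and only if $p>1/2$.
2. $\mathrm{EX}_{\rm prob}(p)\not\preceq\mathrm{EX}_{\rm prob}(q)$.

**Proof of part 1:** Theorem 6 covers $p>1/2$. Otherwise choose a power of two $m$, an integer $r$, and a rational $q'$ with
$$p\le r/m<q'\le q,\qquad 2r\le m.$$
For events as in $(*)$, the sets $Y$ whose events contain a given coin sequence form an intersecting family. By Theorem 3(2), the average of $\Pr[C_Y]$ is at most $r/m$. Apply Lemma 7 with threshold $q'$ and $\eta=q'-r/m$. The learner follows a uniformly chosen $L_\omega$.

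**Proof of part 2:** We restart our runs in rotation. A simulator with a higher success probability would have to keep its conjectures long enough and also renew them often enough, and it cannot do both.

Choose a power of two $m$ and $r$ with $p\le r/m<q$. Choose integers $L\ge m$ and $D$ so large that
$$\beta+\frac1D<q,\qquad\text{where }\ \beta=\frac{L+1}{L-m+1}\cdot\frac rm.$$
The learner counts the values after $f(0)$ that lie in $\{1,\ldots,D\}$. On the $i$th such value it restarts if $\omega=i\bmod m$.

For words $v$ over $\{1,\ldots,D\}$, define $\sigma_{\rm empty}=(e)$ and $\sigma_{va}=\sigma_v^+a$. Given $v$ of length $L$, let $G_i$ be the opponent's conjecture on $\sigma_{v[i]}^+$, for $0\le i\le L$. For $r\le j\le L-m+r$, let $B_j(v)$ be the event that
$$G_j=\cdots=G_{j+m-r},\quad\text{but } G_{j-r},\ldots,G_j\text{ are not all equal}.$$

Fix the coin tosses. A maximal constant block of length $\ell$ in $G_0,\ldots,G_L$ contains at most
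$$\max\{0,\min\{r,\ \ell-m+r\}\}\le\ell r/m$$
indices $j$ for which $B_j(v)$ occurs. So at most $(L+1)r/m$ of these $L-m+1$ events occur.

Hence, for some $j$, the average of $\Pr[B_j(v)]$ over $v$ is at most $\beta$. This event involves only the first $j+m-r$ letters of $v$. By finite search we can therefore find a word $u$ of length $j-r$ and, for each letter $a$, an extension $v_a$ of $ua$ of length $j+m-r$, such that
$$\frac1D\sum_a\Pr[B_j(v_a)]\le\beta.$$

Make $f_a=\sigma_{v_a}^+(D+1)^\infty$ a target with deadline $|\sigma_{v_a[j]}|$. Assign it to the pairs
$$(\sigma_{v_a[i]},\ i\bmod m),\qquad j-r<i\le j.$$
Different letters $a$ use different pairs. These $r$ runs never restart again on $f_a$, since $i+m>j+m-r$. So our learner is on time with probability at least $r/m$.

If the opponent meets the relaxed deadline on $f_a$, then either $B_j(v_a)$ occurs or its conjecture on $\sigma_u^+$ computes $f_a$. The latter events are disjoint for different $a$. Its average success probability on the $D$ targets is therefore at most $\beta+1/D<q$. □

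We collect the results on team size.

**Theorem 14:** For $0<p<1$, let $N_{\rm ID}(p)$ be the least $N$ with $\mathrm{ID}_{\rm prob}(p)\preceq\mathrm{ID}_{\rm team}(N)$, or $\infty$ if there is none. Then
$$\max\Big\{2,\frac{1-p}{2p^2}\Big\}\le N_{\rm EX}(p)\le\frac8{p^2},
\qquad
N_{\rm BC}(p)=\begin{cases}1&p>1/2,\\2&p=1/2,\\\infty&p<1/2.\end{cases}$$
The same statements hold with $\subseteq$ in place of $\preceq$.

**Proof:** The upper bounds are Theorems 6 and 10. For the lower bounds use Theorem 9, Theorem 12 with $n=\lceil1/p\rceil-1$, and Theorem 13 with $q=1$. □

## 5. The Expected Number of Examples

Let $T_M(f)$ be the least time by which $M$ EX-succeeds on $f$, or $\infty$ if it never does. For probabilistic $M$, let $E_M(f)$ be its expectation.

**Theorem 15:** Let $h$ be a nondecreasing recursive function from positive integers to positive integers. The following are equivalent.

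1. For every probabilistic IIM $M$ there are a deterministic IIM $N$ and a constant $c$ such that $T_N(f)\le c\,h(\lceil E_M(f)\rceil)$ whenever $E_M(f)<\infty$.
2. $\sum_{n\ge1}1/h(n)<\infty$.

**Proof that 2 implies 1:** The simulator takes a new vote whenever the changes it has seen show that it can afford one. Choose an integer $c>2\sum1/h(n)$. Let $\ell_n$ be as in Theorem 10.

**Machine $N$ on input $f[n]$**

1. Compute the expectation $b_n$ of $\ell_n$.
2. If $n\le c\,h(\lceil b_n\rceil)$, output the majority program for the distribution of $g_n$.
3. Otherwise repeat the previous conjecture.

Suppose $E_M(f)<\infty$. The test in step 2 succeeds for $n=1$. Since $b_n\le E_M(f)$, it succeeds for the last time at some $s\le c\,h(\lceil E_M(f)\rceil)$.

Let $\tau$ be the first time after $s$ at which $M$ changes its conjecture. For $n\ge s$ put
$$a_n=\sum_{s<k\le n}k\Pr[\tau=k].$$
We have $a_n\le b_n$, because $\tau\le n$ implies $\ell_n\ge\tau$. For $n>s$ the test fails, so
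$$\Pr[\tau=n]=\frac{a_n-a_{n-1}}n\le\int_{a_{n-1}}^{a_n}\frac{dx}{c\,h(\lceil x\rceil)}.$$
Summing gives $\Pr[\tau<\infty]\le c^{-1}\sum1/h(n)<1/2$.

Since $M$ succeeds with probability one, $g_s$ computes $f$ with probability greater than $1/2$. Hence the last majority program is correct.

**Proof that 1 implies 2:** Suppose the series diverges. We replace all our conjectures so gradually that the opponent can never afford to react.

Here a code $e$ specifies a deterministic opponent $N$ and a positive integer $c$. Put $t_0=c\,h(1)$. For $i\ge1$, let $t_i$ be the least power of two exceeding $c\,h(i+1)$.

The numbers $1/t_i$, for $i\ge1$, are nonincreasing powers of two with divergent sum. So $\sum_{i=1}^k1/t_i=1$ for some $k$. Put $m=t_k$, and divide $[m]$ into groups of sizes $m/t_1,\ldots,m/t_k$.

In the restarting learner $M$, group $i$ restarts at time $t_i$, unless the value 2 has appeared after $f(0)$. For $b\in\{0,1\}$, let $\sigma_b$ be the sequence $e\,0^{t_0-1}b$ padded with zeros to length $t_k$. Construction $e$ distinguishes two cases.

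*Case 1: $N$ changes its conjecture along some $\sigma_b$ at a time $t\in(t_0,t_k]$.* Choose one such $b$ and $t$. Assign $f=\sigma_b[t]\,2^\infty$ to all the pairs whose programs $M$ may hold at that time.

Let $j$ be the number of groups with $t_i\le t$. Each contributes at most 1 to the expectation, and the remaining groups together contribute at most 1. Thus $E_M(f)\le j+1$, whereas
$$T_N(f)\ge t>c\,h(j+1).$$

*Case 2: there is no such change.* For each $b$, assign $f_b=\sigma_b2^\infty$ to all the pairs whose programs $M$ may hold on $\sigma_b$. Every group has restarted after reading $b$, so the assignments do not conflict. We have $E_M(f_b)\le k+1$.

But $N$ makes the same conjecture on $\sigma_0$ and $\sigma_1$. So for one value of $b$,
$$T_N(f_b)>t_k>c\,h(k+1).$$

The single machine $M$ thus defeats every $N$ and $c$. □

## 6. Further Properties

### 6.1. Functions with Two Values

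The separations in Sections 3 and 4 do not depend on large function values. Encode $f$ by the binary sequence $1^{f(0)}0\,1^{f(1)}0\cdots$. Take as its deadline the length of the code of $f[t(f)]$.

Data and programs translate effectively in both directions, so our learners meet the new deadlines. Conversely, the code of $n$ values has at least $n$ bits. A simulator for the encoded class with bound $h$ therefore gives one for the original class with the recursive bound $\sigma\mapsto h(\text{code of }\sigma)$. All those separations thus hold for 0-1 valued functions.

### 6.2. Restricted Choice Machines

Pitt observed that, without deadlines, a restricted choice machine can attain any success probability that a general probabilistic machine guarantees on a class. With deadlines this fails under both criteria.

For EX and $0<p<1$, Theorems 10 and 12 place the probability that can always be retained between $p^2/8$ and $2p^2/(1-p)$. For BC and $p<1/2$, Theorem 9 shows that no positive probability can always be retained.

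We have determined $N_{\rm EX}(p)$ only up to a constant factor, and its exact value remains open. Our EX lower bounds also use the totality of the simulators. They do not cover machines that may compute forever between two examples.
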